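\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Memory Bounds for Non-negative Tri-factorizations of Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we determine how accurately an image can be stored as a sparse tri-factorization $U\Sigma V^T$ on one uniform grid of freely chosen resolution, the format used in the multi-level analysis of Chow, Ito and Zou. Memory is the total number $m$ of non-zero entries of the three factors. For bounded non-negative images of bounded variation, the worst-case squared $L^2$ error has exact order $\log m/m$ with non-negative factors and $\log m/(m\log\log m)$ with real factors, whereas Haar wavelets achieve $1/m$. For every non-negative image that is Lipschitz away from curves of finite length and jumps between two constants along a slanted arc, the exact order is $\log\log m/m$ in both cases. In both settings, orthogonal non-negative outer factors give only $m^{-1/2}$, the rate of plain downsampling. A diagonal middle factor gives $m^{-2/3}$, up to a logarithmic factor, in the worst case over bounded variation.
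\end{abstract}

\noindent{\footnotesize{\bf Mathematics Subject Classification}: 15A23, 41A25, 41A46, 68Q17, 94A08.}

\noindent{\footnotesize{\bf Keywords}: Non-negative matrix factorization, Multi-level analysis, Memory complexity, Bounded variation, Lower bounds}

\section{Introduction to Sparse Tri-factorizations of Images}

Non-negative matrix factorization (NMF) writes data as a sum of non-negative parts \cite{LS}. Its three-factor version
\[
Y\approx U\Sigma V^T,\qquad U,\Sigma,V\ge0,
\]
was used in \cite{DLPP} to cluster rows and columns simultaneously. Products of sparse real factors have also been studied, algorithmically in \cite{LG} and with regard to identifiability in \cite{Mu}.

Chow, Ito and Zou \cite{CIZ} proposed the tri-factorization as a positive counterpart of wavelet approximation. Their multi-level analysis (MLA) averages an image to a coarser grid, factorizes the result, and extends the product back as a piecewise constant image. All three factors are made sparse, $\Sigma$ may be non-diagonal, and a penalty pushes $U$ and $V$ towards orthogonality. They recommend an inner dimension of order $\sqrt{n/\log n}$ on an $n\times n$ grid and compare error against memory numerically. They do not claim to match wavelets, and the size of the gap is left open. The benchmark is a theorem of Cohen, DeVore, Petrushev and Xu \cite{CDPX}: $m$ Haar terms approximate any function of total variation at most one on the unit square with squared $L^2$ error at most $C/m$.

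In this work we find the best error that the MLA format can reach with $m$ non-zero entries, over all grids, inner dimensions and algorithms. The orders of the squared error are as follows; the image classes are defined in section \ref{sec2}.
\begin{center}
\begin{tabular}{lcc}
\toprule
Factors & Bounded variation, worst case & Each cartoon with a slanted edge\\
\midrule
non-negative & $\log m/m$ & $\log\log m/m$\\
real & $\log m/(m\log\log m)$ & $\log\log m/m$\\
non-negative, $U,V$ orthogonal & $m^{-1/2}$ & $m^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Thus the format attains the wavelet exponent but not the wavelet rate, and on bounded variation the price of positivity is exactly a factor of order $\log\log m$. The main result is the lower bound $\log m/m$. It shows that no non-negative tri-factorization improves on an ordinary quadtree in the worst case. The hard image contains a faint background with scattered dark spots. We also show that a diagonal $\Sigma$, which covers sparse two-factor NMF and the truncated SVD, lowers the exponent on bounded variation from $1$ to $2/3$.

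The closest earlier results that we know come from circuit complexity, where a sparse tri-factorization is a linear circuit of depth three. An \emph{exact} factorization of the $n\times n$ triangular matrix of ones into three factors needs, and can be achieved with, order $n\log\log n$ non-zero entries; see \cite{CFL,Pud} and the survey \cite{JS}. Our cartoon theorem is an $L^2$-stable version of that fact. Throughout, we use the idea of Valiant \cite{Val} and Pudl\'ak \cite{Pud} of sorting the columns by support size so as to split a product into a low-rank part and a sparse part. As for positivity, an exact non-negative two-factor representation of $\one\one^T-I$ needs order $n\log n$ entries \cite{Han}. On the other hand, a Boolean matrix with $z\ge n$ zeros can be applied with $O(z)$ additions and no subtraction if the depth is unrestricted \cite{KMMP}. These results do not give the two rates for bounded variation, and we know of no earlier lower bound beyond the wavelet order for approximation in the MLA format.

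The scope of our results is the following. As in \cite{CIZ}, each approximation uses one level; sums over several levels are not covered. We count non-zero real entries, not bits. The upper bounds come from explicit factors of large inner dimension, and are not claimed for the minimizers of the functional in \cite{CIZ}.

Section \ref{sec2} defines the format and gives the constructions. Section \ref{sec3} treats images with an edge, and section \ref{sec4} proves the two lower bounds for bounded variation. Applications to orthogonal factors and diagonal middle factors are given in section \ref{sec5}.

\section{Tri-factorizations with a memory budget}\label{sec2}

In this section we fix the setting and prove the upper bounds. We write $\|X\|_0$ for the number of non-zero entries of a matrix, $\|X\|_F$ for its Frobenius norm, and $\|f\|$ for the $L^2$ norm on $Q=[0,1]^2$. The symbol $|\cdot|$ denotes Lebesgue measure or cardinality, and $\one$ is the vector of ones. Logarithms are natural, $m$ is always sufficiently large, and $\asymp$ means equality up to positive factors bounded above and below independently of $m$.

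\subsection{Formats and image classes}

We identify a vector in $\R^n$ with a step function on $n$ equal subintervals of $[0,1]$. Matrices $U,V$ with $n$ rows and columns $u_a,v_b$, together with $\Sigma=(\sigma_{ab})$, then define the image
\begin{equation}\label{format}
g(x,y)=\sum_{a,b}\sigma_{ab}\,u_a(x)v_b(y).
\end{equation}
Let $\T_m$ be the set of all such images with $\|U\|_0+\|\Sigma\|_0+\|V\|_0\le m$, where $n$ and the inner dimensions are arbitrary. Let $\T_m^+$ be the subset with $U,\Sigma,V\ge0$. For a square image, every output of the MLA of \cite{CIZ} with $m$ non-zero entries lies in $\T_m^+$. The \emph{overlap} of the representation \eqref{format} is
\begin{equation}\label{overlap}
\Lambda:=\sum_a|\supp u_a|+\sum_b|\supp v_b|\le m/n.
\end{equation}

Let $\B$ be the set of functions $f:Q\to[0,1]$ whose total variation $|Df|$ on the interior of $Q$ is at most $1$. For a format $\T$ we put
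\[
e(f,\T):=\inf_{g\in\T}\|f-g\|^2,\qquad e(\B,\T):=\sup_{f\in\B}e(f,\T).
\]

A dyadic interval or square has \emph{level} $j$ if its side is $2^{-j}$. We call $f:Q\to[0,1]$ a \emph{cartoon} if there are a set $\gamma$ and a constant $K$ such that $\gamma$ meets at most $K2^j$ squares of each level $j$, and $f$ is $K$-Lipschitz on every dyadic square that misses $\gamma$. A finite union of curves of finite length is an admissible $\gamma$.

A rectangle $I\times I'\subset Q$ of positive area is an \emph{edge rectangle} of $f$ if there is a bi-Lipschitz bijection $\psi:I\to I'$ such that, on $I\times I'$, the function $f$ takes one constant value above the graph of $\psi$ and a different one below it. We then say that $f$ has a \emph{slanted edge}. The indicator of a disc in $Q$ is a cartoon with a slanted edge.

\subsection{Choices of the factors}

\begin{Lemma}\label{upper}
We have
\[
e(\B,\T_m^+)\le C\,\frac{\log m}{m},\qquad e(\B,\T_m)\le C\,\frac{\log m}{m\log\log m},
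\]
and $e(f,\T_m^+)\le C_f\log\log m/m$ for every cartoon $f$.
\end{Lemma}

\begin{proof}
Let $n=2^J$. Suppose that $g$ is a linear combination of the indicators of $k$ dyadic squares with levels in $\mathcal J\subset\{0,\dots,J\}$. Take as columns of $U=V$ the indicators of all dyadic intervals with levels in $\mathcal J$. This represents $g$ with memory at most
\begin{equation}\label{cost}
2n|\mathcal J|+k,
\end{equation}
and the factors are non-negative if the coefficients are. In each case we construct such a $g$ with $\|f-g\|^2\le C/n$. The assertions follow by taking the largest $J$ that the budget allows.

Let $f\in\B$. As in \cite{BS}, start from $Q$ and split a square $S$ of level less than $J$ into four whenever $|Df|(S^\circ)>1/n$. At most $n$ squares are split on each level, so there are at most $1+3nJ$ leaves. Let $g$ equal the mean $f_S\ge0$ on each leaf. The Sobolev--Poincar\'e inequality gives $\|f-f_S\|_{L^2(S)}\le C|Df|(S^\circ)$, and on level $J$ we also have $\|f-f_S\|_{L^2(S)}\le1/n$. Hence every leaf, and every square of level $J$, satisfies
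\begin{equation}\label{poincare}
\|f-f_S\|_{L^2(S)}^2\le C|Df|(S^\circ)/n.
\end{equation}
Summation gives $\|f-g\|^2\le C/n$, with memory $O(nJ)$.

For real factors, take the $n$-term Haar approximation from \cite{CDPX} and average it over the squares of level $J$. This deletes the finer Haar terms, and by \eqref{poincare} the squared error remains at most $C/n$. The result is a combination of at most $4n$ dyadic squares of level at most $J$. Let $\beta=\lceil\frac14\log_2J\rceil$, and let $\mathcal J$ consist of the non-negative numbers among $J,J-\beta,J-2\beta,\dots$. Each of our squares is a union of at most $4^\beta\le4\sqrt J$ squares with a level in $\mathcal J$. So \eqref{cost} is $O(nJ/\log J)$.

For a cartoon, let $\mathcal J$ consist of $j_0=\lceil J/2\rceil$ and $j_{t+1}=\lceil(J+j_t)/2\rceil$, continued until $J$ is reached. Then $|\mathcal J|\le1+\log_2J$. Start with the at most $2n$ squares of level $j_0$, and successively split those of level $j_t$ that meet $\gamma$ into squares of level $j_{t+1}$. Each step creates at most $K2^{2j_{t+1}-j_t}\le2Kn$ squares. Take means on the leaves. Leaves that miss $\gamma$ contribute at most $2K^2/n$ to the squared error, and the others have total area at most $K/n$. The memory is $O(n\log J)$.
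\end{proof}

\section{Lower bounds for images with an edge}\label{sec3}

In this section we show that an edge is far from every image that has low rank outside a small exceptional set. This settles the case of cartoons, and it will control the grid size in all later arguments.

\begin{Lemma}\label{edge}
Let $I\times I'$ be an edge rectangle of $f$. There is $\kappa\in(0,1]$, depending only on the restriction of $f$ to this rectangle, with the following property. Let $r\ge1$, $|X|+|Y|\le\kappa$ and $|\Omega|\le\kappa/r$. If $g$ agrees on $((I\setminus X)\times(I'\setminus Y))\setminus\Omega$ with a sum of at most $r$ tensor products, then $\|f-g\|^2\ge\kappa/r$.
\end{Lemma}

\begin{proof}
Bi-Lipschitz changes of the separate variables preserve tensor products and change measures by bounded factors. An affine change of the values adds at most one tensor product. It therefore suffices to show that
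\begin{equation}\label{edge2}
|\Omega|+4\|f-g\|^2\ge\frac1{144r}
\end{equation}
when $f$ is the indicator of $\{x<y\}$ on $I\times I'=Q$, $r$ is an integer, and $|X|+|Y|\le1/2$.

Divide $[0,1]\setminus(X\cup Y)$ into $6r$ consecutive parts of equal measure $\mu\ge1/(12r)$. Choose one uniform point in each part, independently, and call these points $x_1<y_1<\dots<x_{3r}<y_{3r}$. Let $k$ be the number of pairs $(x_i,y_j)$ in $\Omega$, and let $d=\sum_{i,j}(f-g)(x_i,y_j)^2$.

Suppose that $k\le r$. For every such pair delete the index $i$ from both the rows and the columns. The remaining samples of $f$ form a triangular matrix of ones of size at least $2r$. Its inverse is bidiagonal with norm at most $2$, so its singular values are at least $1/2$. The remaining samples of $g$ have rank at most $r$, whence $d\ge r/4$. Thus $k+4d\ge r$ in every case. Taking expectations gives $(|\Omega|+4\|f-g\|^2)/\mu^2\ge r$, and \eqref{edge2} follows.
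\end{proof}

An image on an $n\times n$ grid is a sum of $n$ tensor products. So if $f$ has a slanted edge and $g\in\T_m$, then Lemma \ref{edge} and \eqref{overlap} give
\begin{equation}\label{grid}
\|f-g\|^2\ge\kappa/n\ge\kappa\Lambda/m.
\end{equation}

We now show that a small overlap also forces a large error. Put $D_t=(\log m)^{3^t}$, and let $L$ be the largest integer with $D_L\le m$, so that $L\asymp\log\log m$. If $\Lambda>\kappa L$, then \eqref{grid} gives $\|f-g\|^2\ge\kappa^2L/m$.

Otherwise there is $t\in\{0,\dots,L-1\}$ such that the columns of $U$ and $V$ whose support has measure in $(D_t/m,D_{t+1}/m]$ contribute at most $\kappa$ to $\Lambda$. Let $X$ and $Y$ be the unions of these supports for $U$ and for $V$. At most $r:=Lm/D_{t+1}$ columns have larger support, and the terms of \eqref{format} containing them can be grouped into at most $r$ tensor products. The terms in which both supports have measure at most $D_t/m$ vanish outside a set $\Omega$ with
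\[
|\Omega|\le m\Big(\frac{D_t}{m}\Big)^2=\frac{L}{rD_t}\le\frac\kappa r.
\]
Lemma \ref{edge} yields $\|f-g\|^2\ge\kappa D_{t+1}/(Lm)\ge\kappa L/m$. Together with Lemma \ref{upper}, this proves our first theorem.

\begin{Theorem}\label{cartoon}
For every cartoon $f$ with a slanted edge,
\[
e(f,\T_m^+)\asymp e(f,\T_m)\asymp\frac{\log\log m}{m},
\]
with constants depending on $f$.
\end{Theorem}

\section{Lower bounds for images of bounded variation}\label{sec4}

In this section we combine an edge with a random texture, which depends on $m$. All test images equal the indicator of $\{x<y\}$ on $[0,1/2]^2$, so \eqref{grid} holds with an absolute constant $\kappa$. The texture lies in $[1/2,1]^2$, and the image vanishes elsewhere. The triangle contributes at most $2$ to the variation and the texture will contribute at most $5$. Since the formats are invariant under positive scaling, division by $7$ turns each example into a lower bound for $\B$.

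\subsection{From images to matrices}

We say that $f$ \emph{carries} $M\in\R^{H\times w}$ with contrast $\alpha$ if it takes the values $\alpha M_{ij}$ on an $H\times w$ array of squares of side $h=1/(2H)$. Given $g$ as in \eqref{format}, choose independent uniform points $x_i$ and $y_j$ in the $H$ row intervals and the $w$ column intervals of the array. Put
\[
\hat U=(u_a(x_i)),\qquad \hat\Sigma=\Sigma/\alpha,\qquad \hat V=(v_b(y_j)).
\]
Linearity of expectation gives
\begin{equation}\label{sample}
\E\|M-\hat U\hat\Sigma\hat V^T\|_F^2\le\frac{\|f-g\|^2}{(\alpha h)^2},\qquad
\E\|\hat u_a\|_0\le2H|\supp u_a|,
\end{equation}
and likewise for $\hat v_b$. In particular, by Markov's inequality some choice of the points satisfies both
\begin{equation}\label{sample2}
\|M-\hat U\hat\Sigma\hat V^T\|_F^2\le\frac{3\|f-g\|^2}{(\alpha h)^2},\qquad
\|\hat U\|_0+\|\hat V\|_0\le6\Lambda H.
\end{equation}

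\subsection{Non-negative factors}

Our aim is to show that a non-negative factorization with small overlap must spend logarithmically many entries on each hole in a constant background. We first construct a substitute for a high-pass filter that annihilates a prescribed subspace.

\begin{Lemma}\label{filter}
Let $\mathcal U\subset\R^H$ be a subspace of dimension $r$, and let $\ell\ge1$. There is a symmetric matrix $\Gamma$ with eigenvalues in $[0,\ell]$ and rows of Euclidean norm at most $1$ such that
\[
\Gamma\mathcal U=0,\qquad \tr\Gamma\ge H-\ell r,\qquad |\Gamma_{ij}|\le1/\ell\quad(i\ne j).
\]
\end{Lemma}

\begin{proof}
Put each index into a random set $R$ independently with probability $1/\ell$. Let $\Pi_R$ be the orthogonal projection onto the vectors in $\mathcal U^\perp$ supported on $R$, and set $\Gamma=\ell\,\E\Pi_R$. The eigenvalue bound and $\Gamma\mathcal U=0$ are clear, and $\tr\Pi_R\ge|R|-r$ gives the trace bound. Row $i$ of $\Pi_R$ vanishes unless $i\in R$. So row $i$ of $\Gamma$ is its conditional expectation given $i\in R$, and has norm at most $1$. Finally, $|(\Pi_R)_{ij}|\le1$, and for $i\neq j$ this entry is non-zero with probability at most $\ell^{-2}$.
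\end{proof}

Let $H$ be large, $q=\lceil H^{3/2}\rceil$ and $\varepsilon=10^{-5}$. Choose $q$ independent uniform positions $(i_t,j_t)$ in an $H\times H$ matrix, called \emph{holes}. Let $Z=\sum_te_{i_t}e_{j_t}^T$, and let $M$ equal $0$ at the holes and $1$ elsewhere. We call $U,\Sigma,V$ \emph{admissible} if they are non-negative, $U$ and $V$ have $H$ rows, and
\begin{equation}\label{adm}
\|U\|_0+\|V\|_0\le\varepsilon H\log H,\qquad \|\Sigma\|_0\le\varepsilon q\log H.
\end{equation}
Zero columns of $U$ and $V$ will always be discarded.

\begin{Lemma}\label{fixed}
Let $H$ exceed an absolute constant, and fix $U,V\ge0$ satisfying the first bound in \eqref{adm}. With probability at least $1/2$, every admissible $\Sigma$ satisfies $\|M-U\Sigma V^T\|_F\ge\sqrt q/5$.
\end{Lemma}

\begin{proof}
Let $I_a=\supp u_a$ and $I'_b=\supp v_b$. Let $\ell$ range over $2,4,\dots,2^L$, where $L=\lfloor\frac1{20}\log_2H\rfloor$. Thus $\ell\le H^{1/20}$ and $L\ge\frac1{20}\log H$. For a given $\ell$, call a column \emph{large} if it has more than $\ell$ non-zero entries and \emph{small} otherwise. Let $r_\ell$ be the total number of large columns of $U$ and $V$.

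Apply Lemma \ref{filter} to the span of $\one$ and the large columns of $U$ to obtain $\Gamma$. Obtain $\Gamma'$ from $V$ in the same way. Our test matrix is
\[
W=\Gamma Z\Gamma'=\sum_{t=1}^qW_t,\qquad W_t=(\Gamma e_{i_t})(\Gamma'e_{j_t})^T.
\]
The $W_t$ are independent, with $\E W_t=0$, $\|W_t\|_F\le1$ and $\E W_t(i,j)^2\le H^{-2}$. Write $W_-=\max(-W,0)$ entrywise. We claim that with probability $1-o(1)$, uniformly in $U,V$, the following hold for all $\ell$:
\begin{gather}
\|W\|_F^2\le2q,\qquad \langle W,Z\rangle\ge q\,\frac{\tr\Gamma\,\tr\Gamma'}{H^2}-\frac q{10},\label{global}\\
\sum_{(i,j)\in I_a\times I'_b}W_-(i,j)\le61\,\frac{|I_a|+|I'_b|}{\ell}\quad\text{for all small }u_a,v_b.\label{local}
\end{gather}

\emph{Step 1: proof of \eqref{global}.} Expand $\|W\|_F^2$ and $\langle W,Z\rangle$ as double sums over holes $s,t$. Their terms are $(\Gamma^2)_{i_si_t}(\Gamma'^2)_{j_sj_t}$ and $\Gamma_{i_si_t}\Gamma'_{j_sj_t}$. For $s\ne t$ each term has mean zero conditionally on either hole. Its second moment is at most $\ell^4/H^2$, because $\|\Gamma\|_F^2\le H$ and $\|\Gamma^2\|_F^2\le\ell^2H$. Terms belonging to different unordered pairs are uncorrelated, so each off-diagonal sum has variance at most $2q^2\ell^4/H^2$. The first diagonal sum is at most $q$. The second has mean $q\tr\Gamma\tr\Gamma'/H^2$ and variance at most $q$. Chebyshev's inequality and a union bound over $\ell$ give \eqref{global}.

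\emph{Step 2: proof of \eqref{local}.} Fix $\ell$ and small $u_a,v_b$; there are at most $H^3$ such choices. Put $\tau=H^{-1/8}$. Call hole $t$ \emph{near} if $|W_t|>\tau$ somewhere on $I_a\times I'_b$. This has probability $\rho\le\ell^2/(\tau H)^2\le H^{-1.65}$. So the probability of $30$ or more near holes is at most $(q\rho)^{30}=O(H^{-4.5})$.

The matrix $W_t$ is non-negative at $(i_t,j_t)$. Its other entries have modulus at most $1/\ell$ in row $i_t$ and column $j_t$, and at most $\ell^{-2}$ elsewhere. Hence the negative part of any one $W_t$ has sum at most $2(|I_a|+|I'_b|)/\ell$ over $I_a\times I'_b$.

For the remaining holes, fix $(i,j)\in I_a\times I'_b$. Let $\xi_t=W_t(i,j)$ if hole $t$ is not near, and $\xi_t=0$ otherwise. These variables are independent, $|\xi_t|\le\tau$, and $\sum_t\E\xi_t^2\le q/H^2\le\tau^2$. Since $\E W_t=0$, the Cauchy--Schwarz inequality gives $|\sum_t\E\xi_t|\le q\sqrt\rho/H\le\tau$. By Bernstein's inequality,
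\[
\Big|\sum_t\xi_t\Big|\le H^{-1/10}\le\ell^{-2}
\]
except with probability $2\exp(-cH^{1/40})$. These holes therefore contribute at most $|I_a||I'_b|/\ell^2\le|I_a|/\ell$ in total. A union bound gives \eqref{local}.

\emph{Step 3: choice of the scale.} Assume \eqref{global} and \eqref{local}, and let $\Sigma$ be admissible. Let $s_\ell$ be the sum of $(|I_a|+|I'_b|)/\ell$ over all $(a,b)$ with $\sigma_{ab}\ne0$ and both columns small. Summing geometric series, we get
\[
\sum_\ell\ell r_\ell\le2(\|U\|_0+\|V\|_0),\qquad \sum_\ell s_\ell\le4\|\Sigma\|_0.
\]
So some $\ell$ satisfies $\ell r_\ell/H+s_\ell/q\le6\varepsilon\log H/L\le120\varepsilon$. For this $\ell$ both traces are at least $H-\ell(r_\ell+1)\ge0.99H$. Consequently
\begin{equation}\label{scale}
\langle W,Z\rangle\ge0.8q,\qquad 61s_\ell\le0.08q.
\end{equation}

\emph{Step 4: use of positivity.} Let $G=U\Sigma V^T$ and $\Delta=G-(\one\one^T-Z)$. Let $S$ be the sum of the terms $\sigma_{ab}u_av_b^T$ with both columns small. The matrix $W$ is orthogonal to $\one\one^T$ and to $G-S$, so
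\[
\langle W,\Delta\rangle=\langle W,Z\rangle+\langle W,S\rangle.
\]
Because all terms are non-negative, $0\le S\le G\le1+|\Delta|$ entrywise. Also $S$ vanishes outside the rectangles counted in $s_\ell$. Hence \eqref{local} gives
\[
\langle W,S\rangle\ge-\langle W_-,S\rangle\ge-61s_\ell-\|W\|_F\|\Delta\|_F.
\]
With \eqref{scale} we obtain $2\|W\|_F\|\Delta\|_F\ge0.72q$, and so $\|\Delta\|_F\ge\sqrt q/4$.

Finally, $\|M-(\one\one^T-Z)\|_F^2$ is at most the number of ordered pairs of coinciding holes, whose mean is at most $q^2/H^2=o(q)$. So this norm is at most $\sqrt q/20$ with probability $1-o(1)$, and the lemma follows.
\end{proof}

The outer factors have far fewer entries than there are holes. This allows us to let them depend on $M$.

\begin{Lemma}\label{holes}
For every large $H$ there is $M\in\{0,1\}^{H\times H}$ with at most $q$ zeros such that $\|M-U\Sigma V^T\|_F^2\ge q/400$ for all admissible $U,\Sigma,V$.
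\end{Lemma}

\begin{proof}
Fix $U,V$, and let $\mathcal G$ be the set of hole sequences for which the conclusion of Lemma \ref{fixed} holds. The bounded differences inequality \cite{McD} implies that, in a product of $q$ probability spaces, the points at Hamming distance at least $d$ from a set of probability at least $1/2$ have probability at most $2e^{-d^2/(2q)}$. So with probability at least $1-2e^{-cq}$, the sequence can be brought into $\mathcal G$ by moving at most $q/200$ holes. This changes $M$ by at most $\sqrt q/10$ in norm. With that probability, therefore,
\begin{equation}\label{amplified}
\|M-U\Sigma V^T\|_F\ge\sqrt q/10\quad\text{for all admissible }\Sigma.
\end{equation}
There are at most $\exp(CH\log^2H)=e^{o(q)}$ pairs $U,V$ that satisfy \eqref{adm} and have all entries in $[0,1]\cap H^{-4}\mathbb Z$. Choose $M$ such that \eqref{amplified} holds for all of them.

Suppose that some admissible triple has error less than $\sqrt q/20$. Rescale it so that every column of $U$ and $V$ has largest entry $1$. By positivity, each $\sigma_{ab}$ is at most the largest entry of the product, which is at most $1+\sqrt q\le H$. Round $U$ and $V$ down to multiples of $H^{-4}$. Since $\|\Sigma\|_0\le H^2$, each entry of the product changes by at most $2/H$. The error is now less than $\sqrt q/20+2$, contrary to \eqref{amplified}.
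\end{proof}

Given $m$, let $H$ be the least integer with $\varepsilon q\log H\ge m$. Then $q\asymp m/\log m$ and $\log H\asymp\log m$. Let $f$ carry the matrix of Lemma \ref{holes} on $[1/2,1]^2$, with contrast $\alpha=1/(qh)=2H/q\le1$. The texture has variation at most $\alpha+4\alpha qh\le5$.

Let $g\in\T_m^+$. If $6\Lambda>\varepsilon\log H$, then \eqref{grid} gives $\|f-g\|^2\ge\kappa\varepsilon\log H/(6m)$. Otherwise the sampled triple in \eqref{sample2} is admissible, and Lemma \ref{holes} gives $3q^2\|f-g\|^2\ge q/400$. In both cases $\|f-g\|^2\ge c\log m/m$. With Lemma \ref{upper} we arrive at the main result.

\begin{Theorem}\label{main}
For non-negative factors,
\[
e(\B,\T_m^+)\asymp\frac{\log m}{m}.
\]
\end{Theorem}

\subsection{Factors of arbitrary sign}

Real factors can simply subtract the holes, so a different texture is needed. We shall use many strips of different resolutions that share the same rows.

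We need two published results. By Talagrand's inequality \cite{Tal}, a convex $1$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by $s$ or more with probability at most $4e^{-s^2/4}$. By Warren's theorem \cite{War}, in the form given in \cite{Alon}, $s\ge k$ real polynomials of degree at most $d$ in $k$ variables have at most $(8eds/k)^k$ sign patterns in $\{-,0,+\}^s$.

\begin{Lemma}\label{count}
If $q=Hw$ is sufficiently large, there is $M\in\{0,1\}^{H\times w}$ such that
\[
\|M-AX-B\Sigma C^T\|_F^2\ge q/64
\]
for all real matrices $A,X,B,\Sigma,C$ such that $A$ has at most $H/2$ columns and
\[
\|A\|_0+\|B\|_0+\|\Sigma\|_0+\|C\|_0\le k:=\lfloor q/(5000\log q)\rfloor.
\]
No sparsity is required of $X$.
\end{Lemma}

\begin{proof}
Choose $M$ uniformly at random. To $A,B,\Sigma,C$ associate
\[
\Pi=(I+AA^T)^{-1},\qquad N=\Pi B\Sigma C^T.
\]
The matrix $\Pi$ has spectral norm $1$, and at least $H/2$ of its eigenvalues equal $1$. For fixed $(\Pi,N)$, the function $\varphi(M)=\|\Pi M-N\|_F$ is convex and $1$-Lipschitz, and $\E\varphi^2\ge w\|\Pi\|_F^2/4\ge q/8$. By Talagrand's inequality its median is at least $\sqrt{q/8}-4$, and
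\begin{equation}\label{tal}
\mathbb P\big(\|\Pi M-N\|_F\le\sqrt q/4\big)\le4e^{-q/400}.
\end{equation}

We may assume that $A$ has $\lfloor H/2\rfloor$ columns and that $B$ and $C$ have $k$ columns. There are then at most $(4q^2)^k\le q^{3k}$ ways to choose $k$ positions containing all non-zero entries of the four matrices. For each choice, the entries of $\Pi$ and $N$ are rational functions of $k$ variables. They have degree at most $2H+1$ and the positive common denominator $\det(I+AA^T)$. Comparing every entry with every multiple of $q^{-2}$ in $[-q,q]$ involves at most $6q^5$ polynomials, which have at most $q^{7k}$ sign patterns. Pick one pair $(\Pi_0,N_0)$ for each pattern. The resulting list has at most $q^{10k}\le e^{q/500}$ members and does not depend on $M$. By \eqref{tal}, some $M$ satisfies $\|\Pi_0M-N_0\|_F>\sqrt q/4$ for the whole list.

Suppose that $\|M-AX-B\Sigma C^T\|_F<\sqrt q/8$ for this $M$. Since $(I+s^2AA^T)^{-1}A\to0$ as $s\to\infty$, we may replace $(A,X)$ by $(sA,X/s)$ and assume that $\|\Pi AX\|_F\le1$. Then $\|\Pi M-N\|_F\le\sqrt q/8+1$. In particular all entries of $\Pi$ and $N$ lie in $[-q,q]$, so they are within $q^{-2}$ of those of a listed pair. For that pair, $\|\Pi_0M-N_0\|_F\le\sqrt q/8+3\le\sqrt q/4$, a contradiction.
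\end{proof}

Put $\lambda=\log m$ and, for $t\ge1$,
\[
H_t=\lceil m^{2/3}\rceil\lceil\lambda^6\rceil^t,\qquad h_t=\frac1{2H_t},\qquad w_t=\Big\lceil\frac{m}{\lambda^3H_t}\Big\rceil,\qquad q_t=H_tw_t.
\]
Let $L$ be the largest integer with $H_L\le m^{3/4}$, so that $L\asymp\lambda/\log\lambda$. For $t\le L$ we have $m/\lambda^3\le q_t\le2m/\lambda^3$ and $w_th_t\le m^{-1/3}$. We can therefore place $L$ disjoint strips in $[1/2,1]^2$, each with $x$-range $[1/2,1]$. The $t$-th strip carries an $H_t\times w_t$ matrix $M_t$ from Lemma \ref{count}, with contrast $\alpha_t=1/(Lq_th_t)\le1$. Each strip has variation at most $4/L$. This defines $f$.

Suppose that $g\in\T_m$ and $\|f-g\|^2\le\kappa L/(40m)$. Then $\Lambda\le L/40$ by \eqref{grid}. So for some $t\le L$, the columns $u_a$ with
\[
\lambda h_{t+1}<|\supp u_a|\le\lambda h_t
\]
have supports of total measure at most $1/40$. Call these columns \emph{medium}, and call those above and below this range \emph{large} and \emph{small}. There are at most $\Lambda/(\lambda h_t)\le H_t/4$ large columns.

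Sample the $t$-th strip. By \eqref{sample}, a small column remains non-zero with probability at most $2H_t\lambda h_{t+1}\le\lambda^{-5}$. Apply Markov's inequality, with factor $5$, to four quantities. We find a sample for which:
\begin{enumerate}
\item $\|M_t-\hat U\hat\Sigma\hat V^T\|_F^2\le5L^2q_t^2\|f-g\|^2\le(L/\lambda)^3q_t=o(q_t)$;
\item $\|\hat U\|_0+\|\hat V\|_0\le10\Lambda H_t\le\lambda m^{3/4}$;
\item at most $H_t/4$ rows contain a non-zero entry of a medium column;
\item at most $5m/\lambda^5$ non-zero $\sigma_{ab}$ have $u_a$ small and $\hat u_a\ne0$.
\end{enumerate}
Let the columns of $A$ be the sampled large columns and the coordinate vectors of the rows in item 3. There are at most $H_t/2$ of them. Then
\[
\hat U\hat\Sigma\hat V^T=AX+B\Sigma'\hat V^T
\]
for some $X$, where $B$ consists of the non-zero sampled small columns and $\Sigma'$ of the corresponding rows of $\hat\Sigma$. The matrices $A,B,\Sigma',\hat V$ have $O(m/\lambda^5)=o(q_t/\log q_t)$ non-zero entries in total. So item 1 contradicts Lemma \ref{count}. With Lemma \ref{upper}, this gives the following theorem.

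\begin{Theorem}\label{signed}
For real factors,
\[
e(\B,\T_m)\asymp\frac{\log m}{m\log\log m}.
\]
In particular, $e(\B,\T_m^+)/e(\B,\T_m)\asymp\log\log m$.
\end{Theorem}

By \eqref{poincare}, averaging a test image over a dyadic $N\times N$ grid with $N\ge m$ changes it by $O(1/m)$ in squared norm. Both lower bounds of this section therefore also hold for digital images of that size.

\section{Applications to orthogonal factors and diagonal middle factors}\label{sec5}

In this section we apply the preceding lemmas to two design choices in \cite{CIZ}: the preference for orthogonal outer factors, and the use of a non-diagonal $\Sigma$.

\subsection{Orthogonal factors}

Let $\T_m^{\rm orth}$ be the subset of $\T_m^+$ in which $U^TU$ and $V^TV$ are diagonal. The columns of each outer factor then have disjoint supports. Taking $U=V=I$ and storing the means on a dyadic $n\times n$ grid costs at most $n^2+2n$ entries. The squared error is $O(1/n)$, both on $\B$ and for each cartoon.

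For the converse, let $I\times I'$ be an edge rectangle of $f$. Split $I$ into halves $I_1,I_2$ and put $I_k'=\psi(I_k)$. Both $I_k\times I'_k$ are edge rectangles; let $\kappa$ serve for both in Lemma \ref{edge}. The function $f$ takes different constant values on $I_1\times I_2'$ and $I_2\times I_1'$. After relabelling, its value $c$ on the first of these is non-zero.

Let $g\in\T_m^{\rm orth}$ and $s=\kappa/(2\sqrt m)$. Call a column large if its support has measure greater than $s$. Each outer factor has at most $1/s$ large columns. Let $X\subset I_1$ and $Y\subset I_2'$ be the sets of points not covered by large columns of $U$ and of $V$, respectively.

If $|X|\le\kappa$, then $g$ is a sum of at most $1/s$ tensor products on $(I_1\setminus X)\times I_1'$, and Lemma \ref{edge} gives $\|f-g\|^2\ge\kappa s$. If $|Y|\le\kappa$, the same argument applies on $I_2\times I_2'$. Otherwise $X\times Y$ has area greater than $\kappa^2$, and $g$ vanishes on it outside a set of area at most $ms^2=\kappa^2/4$. Then $\|f-g\|^2\ge3c^2\kappa^2/4$. Exact orthogonality thus allows no better rate than downsampling.

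\begin{Theorem}\label{orth}
We have $e(\B,\T_m^{\rm orth})\asymp m^{-1/2}$. Also $e(f,\T_m^{\rm orth})\asymp m^{-1/2}$ for every cartoon $f$ with a slanted edge, with constants depending on $f$.
\end{Theorem}

\subsection{Diagonal middle factors}

Let $\T_m^{\rm diag}$ be the subset of $\T_m$ in which $\Sigma$ is diagonal. The quadtree in Lemma \ref{upper} has at most $\min(4^j,4n)$ leaves of level $j$. Giving each leaf its own pair of columns costs at most
\[
\sum_{j=0}^J3n2^{-j}\min(4^j,4n)=O(n^{3/2})
\]
entries, for a squared error $O(1/n)$.

For the converse, let $H=\lceil(m\log m)^{1/3}\rceil$ and $q=H^2$. Take a test image as in section \ref{sec4} that carries an $H\times H$ matrix from Lemma \ref{count} with contrast $1/(qh)$. Sample $g\in\T_m^{\rm diag}$ as in \eqref{sample2} and discard the terms with $\hat u_a=0$. The three factors then have at most $12\Lambda H$ non-zero entries. By Lemma \ref{count} with $A=0$, either $3q^2\|f-g\|^2\ge q/64$ or $12\Lambda H>q/(5000\log q)$. Using \eqref{grid} in the second case, we get
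\[
\|f-g\|^2\ge c\min\Big(\frac1{H^2},\frac{H}{m\log H}\Big).
\]
This determines the exponent, although a logarithmic gap remains.

\begin{Theorem}\label{diag}
We have $c\,(m\log m)^{-2/3}\le e(\B,\T_m^{\rm diag})\le C\,m^{-2/3}$, and the upper bound is achieved with non-negative factors.
\end{Theorem}

\textbf{Example 1}. Let $f$ be the indicator of a disc, such as a circular inclusion in the tomography experiments of \cite{CIZ}. The inner dimension $p\asymp\sqrt{n/\log n}$ recommended there, with memory counted as $m\asymp np$, gives $p\asymp(m/\log m)^{1/3}$. By Lemma \ref{edge}, the squared error is then at least $c(\log m/m)^{1/3}$. With a free choice of $p$ and orthogonal non-negative outer factors, the best order is $m^{-1/2}$ by Theorem \ref{orth}. Overlapping non-negative columns improve it to $\log\log m/m$. By Theorem \ref{cartoon}, no choice of the level or of the three factors, even with signs, improves that order further.

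\begin{thebibliography}{99}
\small

\bibitem{Alon} N. Alon, Tools from higher algebra, in \emph{Handbook of Combinatorics}, Elsevier, 1995, 1749--1783.

\bibitem{BS} M. Sh. Birman and M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Mat. Sb.} 73 (1967), 331--355.

\bibitem{CFL} A. K. Chandra, S. Fortune and R. Lipton, Unbounded fan-in circuits and associative functions, \emph{J. Comput. System Sci.} 30 (1985), 222--234.

\bibitem{CIZ} Y. T. Chow, K. Ito and J. Zou, Analysis on non-negative factorizations and applications, arXiv:1504.06068, 2015.

\bibitem{CDPX} A. Cohen, R. DeVore, P. Petrushev and H. Xu, Nonlinear approximation and the space $BV(\R^2)$, \emph{Amer. J. Math.} 121 (1999), 587--628.

\bibitem{DLPP} C. Ding, T. Li, W. Peng and H. Park, Orthogonal nonnegative matrix tri-factorizations for clustering, \emph{Proc. KDD}, 2006, 126--135.

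\bibitem{Han} G. Hansel, Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables, \emph{C. R. Acad. Sci. Paris} 258 (1964), 6037--6040.

\bibitem{JS} S. Jukna and I. Sergeev, Complexity of linear Boolean operators, \emph{Found. Trends Theor. Comput. Sci.} 9 (2013), 1--123.

\bibitem{KMMP} A. S. Kulikov, I. Mikhailin, A. Mokhov and V. Podolskii, Complexity of linear operators, \emph{Proc. ISAAC}, 2019.

\bibitem{LG} L. Le Magoarou and R. Gribonval, Flexible multilayer sparse approximations of matrices and applications, \emph{IEEE J. Sel. Top. Signal Process.} 10 (2016), 688--700.

\bibitem{LS} D. D. Lee and H. S. Seung, Learning the parts of objects by non-negative matrix factorization, \emph{Nature} 401 (1999), 788--791.

\bibitem{McD} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989, 148--188.

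\bibitem{Mu} T. Mu, Sparsity induced identifiability in matrix tri-factorisation, arXiv:2607.27507, 2026.

\bibitem{Pud} P. Pudl\'ak, Communication in bounded depth circuits, \emph{Combinatorica} 14 (1994), 203--216.

\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995), 73--205.

\bibitem{Val} L. G. Valiant, Graph-theoretic arguments in low-level complexity, \emph{Proc. MFCS}, Lecture Notes in Comput. Sci. 53, 1977, 162--176.

\bibitem{War} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.

\end{thebibliography}
\end{document}
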